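# On a Short Derivation of Average Block Error Probability for Spherical Random Codes & the Range of Validity of the Median Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper simplifies the derivation of the exact average block error probability of the uniform spherical ensemble on the additive white Gaussian noise (AWGN) channel under maximum-likelihood decoding. The derivation holds for every blocklength $N\ge2$, codebook size, and signal power. A single identity, used twice, gives the metrics of both the correct and the wrong codewords. Neither the area of a spherical cap nor a theorem on beta-distributed variables is needed. The formulas for Gaussian and binary ensembles are recovered by known arguments.

Müller's median lower bound, which was stated without restriction on the signal power, is shown to be false at low power for three or more codewords. For such codebooks, it holds precisely when the power exceeds a threshold. In particular, it holds whenever its value is at most $0.158$.

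## I. Introduction

Shannon [1] expressed the average block error probability of random spherical codes by means of two functions: the solid angle of a cone and the noncentral $t$-distribution. Müller [2] replaced solid angles by a two-dimensional argument and extended the calculation to the independent identically distributed (i.i.d.) Gaussian ensemble. That paper has no numbered theorems. We take its exact error formulas as its main result, and also examine its second principal claim, the *median bound*.

The known derivations for the spherical ensemble treat the wrong and the correct codewords separately. For the wrong ones, [2] quotes the beta law of a ratio of Gaussian squares, takes a square root, symmetrizes, and integrates. For the correct one, it decomposes the noise. Zlatanov [3, Prop. 1] shortens the first part by quoting another beta law. Taricco [4, Prop. 1] gives the conditioning step in one sentence, takes the cap area as known, and finds the law of the noise angle separately.

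For the i.i.d. Gaussian ensemble, a short derivation was given by Papoutsidakis et al. [5]. The exact binary formulas go back to [6], [7]. Elkayam and Feder [8] handle ties by random labels, and the resulting sum is evaluated in closed form in [9], [5].

The contributions of this paper are the following:

- It proves the exact spherical formula [2, (19), (21)] in full generality with one distribution instead of two. The earlier proofs are already short. The saving is that the separate treatment of the wrong codewords, and the result quoted for it, disappear.
- It shows that the median bound [2, (23)] cannot be proved as stated. For every $N\ge2$ and every codebook size $M\ge3$, it fails at low power.
- For the same $N$ and $M$, it proves that the median bound holds exactly above a power threshold, and gives explicit sufficient conditions. This correction is longer than the informal argument it replaces. The exact formulas do not depend on it.

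For the Gaussian and binary ensembles, no improvement over [5], [8] is claimed. They are included so that all four exact formulas of [2] are proved here. The numerical approximations of [2] are not addressed.

Section II recalls the conditioning step. Section III treats the spherical ensemble and the median bound. Sections IV and V cover the other ensembles, and Section VI concludes. The appendix concerns only the median bound.

## II. The Conditioning Step

Let the $M=2^{NR}\ge2$ codewords be i.i.d. Given the transmitted codeword $\mathbf c$ and the received word $\mathbf r$, let $p$ be the probability that a wrong codeword scores strictly worse than $\mathbf c$, and $q$ the probability that it ties.

As in [8], break ties by giving each codeword an independent label, uniform on $[0,1]$, and preferring the largest. If $\mathbf c$ has label $u$, the wrong codewords lose independently, each with probability $p+qu$. Hence the average block error probability is

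$$
P_{\rm e}=1-\mathsf E\int_0^1(p+qu)^{M-1}\,{\rm d}u. \tag{1}
$$

If ties have probability zero, this reads

$$
P_{\rm e}=1-\mathsf E\,p^{M-1}. \tag{2}
$$

## III. Uniform Spherical Ensemble

Let $N\ge2$ and $P>0$, and abbreviate $n=N-1$ and $a=\sqrt{NP}$. The codewords are uniform on the sphere of radius $a$ in $\mathbb R^N$. The received word is $\mathbf r=\mathbf c+\mathbf z$, where $\mathbf z$ is an independent standard Gaussian vector.

### A. Metrics of the Correct and the Wrong Codewords

All codewords have the same norm, so the maximum-likelihood decoder picks the codeword $\mathbf w$ that maximizes

$$
t(\mathbf w,\mathbf r)=\sqrt n\,\cot\angle(\mathbf w,\mathbf r).
$$

This score is symmetric in its two arguments and does not depend on their lengths.

Let $\mathbf e$ be a fixed unit vector and $\mathbf g$ a standard Gaussian vector. The component $g_{\rm r}$ of $\mathbf g$ along $\mathbf e$ is standard normal. The length $\chi$ of the orthogonal remainder is independent of $g_{\rm r}$ and chi distributed with $n$ degrees of freedom. For any $b\ge0$,

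$$
t(\mathbf e,\,b\mathbf e+\mathbf g)=\sqrt n\;\frac{b+g_{\rm r}}{\chi}. \tag{3}
$$

The right-hand side is, by definition, a $t$-variable with $n$ degrees of freedom and noncentrality $b$. Its cumulative distribution function (CDF) $F_b$ is continuous and does not depend on $\mathbf e$. We use (3) twice.

- *Correct codeword.* Condition on $\mathbf c$ and take $\mathbf e=\mathbf c/a$, $\mathbf g=\mathbf z$, $b=a$. Then $t(\mathbf c,\mathbf r)$ has CDF $F_a$.
- *Wrong codeword.* Condition on $(\mathbf c,\mathbf r)$ and take $\mathbf e=\mathbf r/\|\mathbf r\|$, $b=0$. A wrong codeword can be generated as $\mathbf w=a\mathbf g/\|\mathbf g\|$. Then $t(\mathbf w,\mathbf r)=t(\mathbf e,\mathbf g)$ has CDF $F_0$.

Thus $q=0$ and $p=F_0(t(\mathbf c,\mathbf r))$, and (2) gives the result.

**Theorem 1.** *For $N\ge2$, $M\ge2$, and $P>0$, the uniform spherical ensemble under maximum-likelihood decoding satisfies*

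$$
P_{\rm e}=1-\int_{\mathbb R}F_0(t)^{M-1}\,{\rm d}F_{\sqrt{NP}}(t). \tag{4}
$$

Generating a uniform direction from a Gaussian vector is standard and is also done in [2]. That a uniform direction yields Student's distribution is a classical observation of Fisher, see [10].

### B. Explicit Form

One substitution makes both functions in (4) explicit. With $s=b+g_{\rm r}$, the pair $(s,\chi)$ has density proportional to $\chi^{n-1}{\rm e}^{-(s^2+\chi^2)/2+bs}$. Put $s=v\rho$ and $\chi=v\sqrt{1-\rho^2}$, with Jacobian $v/\sqrt{1-\rho^2}$. The correlation $\rho=t/\sqrt{t^2+n}$ then has density proportional to

$$
(1-\rho^2)^{\frac n2-1}\,\psi(b\rho),\qquad 
\psi(y)=\int_0^\infty v^n{\rm e}^{-v^2/2+yv}\,{\rm d}v. \tag{5}
$$

For $b=0$, the factor $\psi$ is constant. Integrating in the variable $\rho^2$ gives

$$
F_0(t)=\frac12+\frac{\operatorname{sign}t}{2}\,
{\rm B}\!\left(\frac12,\frac n2,\frac{t^2}{t^2+n}\right), \tag{6}
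$$

where ${\rm B}$ is the regularized incomplete beta function. With (6), formula (4) is [2, (21)]. Written as an expectation over $s$ and $\chi^2$, it is [2, (19)].

### C. The Median Lower Bound

Define $t_{\rm m}$ by $F_0(t_{\rm m})^{M-1}=\frac12$. This is the median of the best wrong score. The median bound [2, (23)] asserts that

$$
P_{\rm e}>P_{\rm med}:=F_a(t_{\rm m}). \tag{7}
$$

The reason offered in [2] is that replacing the best wrong score by its median moves close competitors away. However, it equally often moves distant competitors closer.

*Failure at low power.* Let $M\ge3$. The difference $D(a)=P_{\rm e}-P_{\rm med}$ is continuous on $a\ge0$ by (3), (4), and dominated convergence. Since $(1+\frac1{M-1})^{M-1}>2$,

$$
D(0)=1-\frac1M-2^{-\frac1{M-1}}<0. \tag{8}
$$

So (7) is false for all sufficiently small $P>0$. For $M=4$, for instance, $P_{\rm e}$ tends to $0.75$ and $P_{\rm med}$ to $0.7937\ldots$ as $P\to0$.

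*Validity at $a=t_{\rm m}$.* We pass to Fisher's variable $x=\operatorname{artanh}\rho$ [11], so that $t=\sqrt n\sinh x$. By (5), its density is

$$
f_a(x)=C_a\,\frac{\psi(a\tanh x)}{\cosh^n x} \tag{9}
$$

with a normalizing constant $C_a$. Let $G$ be the CDF belonging to $f_0$, let $H=G^{M-1}$, and let $m>0$ be the median of $H$. Then $t_{\rm m}=\sqrt n\sinh m$, and (4) gives

$$
D(a)=\int_m^\infty(1-H)f_a\,{\rm d}x-\int_{-\infty}^mHf_a\,{\rm d}x. \tag{10}
$$

We compare the two integrals by reflection about $m$. The appendix proves that, for all $h>0$,

$$
1-H(m+h)\ge H(m-h), \tag{11}
$$

$$
f_{t_{\rm m}}(m+h)>f_{t_{\rm m}}(m-h). \tag{12}
$$

Multiplying these inequalities and integrating over $h$ yields $D(t_{\rm m})>0$.

*A single change of sign.* The next step is the usual monotone likelihood ratio argument, cf. [12]. The function $\mu(y)=\psi'(y)/\psi(y)$ is the mean of $v$ under the density proportional to the integrand in (5). It is positive, and it is increasing because its derivative is a variance. With $\rho=\tanh x$ and $\tau=\tanh m>0$,

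$$
\frac{\partial}{\partial a}\ln\frac{f_a(x)}{f_a(m)}=\rho\,\mu(a\rho)-\tau\,\mu(a\tau).
$$

This is positive for $\rho>\tau$. It is negative both for $0<\rho<\tau$ and for $\rho\le0$. By (10), $D(a)/f_a(m)$ is therefore strictly increasing in $a$. Hence $D$ has exactly one zero, which lies in $(0,t_{\rm m})$.

*A sufficient condition on the rate.* Suppose that

$$
R\le\frac{N-1}{2N}\log_2\!\left(1+\frac{NP}{N-1}\right), \tag{13}
$$

that is, $M\le(1+a^2/n)^{n/2}$. The Gaussian tail bound $\Pr(g_{\rm r}>y)\le\frac12{\rm e}^{-y^2/2}$ for $y\ge0$ gives

$$
1-F_0(a)\le\tfrac12\,\mathsf E\,{\rm e}^{-a^2\chi^2/(2n)}
=\tfrac12\left(1+a^2/n\right)^{-n/2}\le\frac1{2M}.
$$

By Bernoulli's inequality, $F_0(a)^{M-1}\ge\frac12$. Thus $a\ge t_{\rm m}$.

*A sufficient condition on the value of the bound.* If $a<t_{\rm m}$, then

$$
P_{\rm med}\ge F_a(a)\ge\Pr(g_{\rm r}\le0,\ \chi^2\ge n)=\tfrac12\Pr(\chi^2\ge n).
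$$

For $n=1$, the last expression equals $0.1586\ldots$ For $n\ge2$, the density of $\chi^2$ is log-concave. A real random variable with log-concave density exceeds its mean with probability at least $1/{\rm e}$ [13], so the expression exceeds $0.18$. Hence $P_{\rm med}\le0.158$ forces $a\ge t_{\rm m}$.

Altogether, we have proved the following.

**Theorem 2.** *For $N\ge2$ and $M\ge3$, there is a number $a^*\in(0,t_{\rm m})$, depending only on $N$ and $M$, such that $P_{\rm e}-P_{\rm med}$ has the sign of $\sqrt{NP}-a^*$. In particular, the median bound (7) holds if $NP\ge t_{\rm m}^2$, or if (13) holds, or if $P_{\rm med}\le0.158$.*

For $M=2$, the bound holds for all $P>0$. In that case $m=0$ and (11) is an equality by symmetry, while $f_a(h)>f_a(-h)$ because $\psi$ is increasing.

The right-hand side of (13) is the capacity obtained by spending the energy $NP$ on $N-1$ of the $N$ dimensions. It cannot be replaced by the capacity $\frac12\log_2(1+P)$, as the appendix shows.

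It remains to compare with Shannon's sphere packing bound $F_a(t_{\rm SP})$ and with the relaxed median bound $F_a(t')$ of [2, (26)]. Their thresholds are defined by

$$
1-F_0(t_{\rm SP})=\frac1M,\qquad 1-F_0(t')=\frac{\ln2}{M-1}.
$$

For $M\ge4$, we have $1-2^{-1/(M-1)}<\frac{\ln2}{M-1}<\frac1M$. For $M\ge4$ and $a>a^*$, the chain claimed in [2] therefore holds:

$$
P_{\rm e}>F_a(t_{\rm m})>F_a(t')>F_a(t_{\rm SP}).
$$

As $P\to0$, however, $P_{\rm e}\to F_0(t_{\rm SP})$. So no power-independent threshold above $t_{\rm SP}$ gives a lower bound at every power. For $M\ge4$, this includes $t'$.

## IV. I.i.d. Gaussian Ensemble

Now let the codewords have i.i.d. Gaussian components with zero mean and variance $P>0$. The decoder minimizes the Euclidean distance, and ties have probability zero.

The generalized Marcum function ${\rm Q}_{N/2}(x,y)$ is the probability that a standard Gaussian vector in $\mathbb R^N$ lies farther than $y$ from a given point of norm $x$. A wrong codeword loses if it lies farther than $\|\mathbf z\|$ from $\mathbf r$. Thus, as in [5], formula (2) directly gives

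$$
P_{\rm e}=1-\mathsf E\left[{\rm Q}_{\frac N2}\!\left(\frac{\|\mathbf r\|}{\sqrt P},\frac{\|\mathbf z\|}{\sqrt P}\right)^{M-1}\right]. \tag{14}
$$

This is [2, (36)]. Splitting $\mathbf z$ along $\mathbf c$ as in Section III-A gives $\|\mathbf z\|^2=g_{\rm r}^2+\chi^2$ and $\|\mathbf r\|^2=(\|\mathbf c\|+g_{\rm r})^2+\chi^2$. Here $\|\mathbf c\|$, $g_{\rm r}$, and $\chi$ are independent, with $\chi=0$ if $N=1$. Substitution into (14) yields [2, (37)].

## V. Binary Symmetric and Binary Erasure Channels

Let the codewords be uniform on $\{+1,-1\}^N$. For $q>0$, the integral in (1) equals

$$
\frac{(p+q)^M-p^M}{Mq}=\sum_{j=0}^{M-1}\binom{M-1}{j}\frac{q^j\,p^{M-1-j}}{j+1}. \tag{15}
$$

Let $\delta$ be the crossover or erasure probability. On both channels, the number $k$ of symbols received intact is binomial with parameters $N$ and $1-\delta$.

On the binary symmetric channel, we may assume $\delta\le\frac12$, since the output can be inverted otherwise. The decoder maximizes the number of agreements with $\mathbf r$, so

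$$
p=2^{-N}\sum_{i<k}\binom Ni,\qquad q=2^{-N}\binom Nk.
$$

On the binary erasure channel, a wrong codeword ties if it matches all $k$ intact symbols and loses otherwise. So $q=2^{-k}$ and $p=1-q$.

Averaging (15) over $k$ in (1) gives the exact formulas [2, (47), (52)]. Freezing the integrand in (1) at $u=1$ gives the lower bound [2, (45)]. Freezing it at $u=0$ gives the upper bounds [2, (46), (51)].

## VI. Conclusions

In the uniform spherical ensemble with $N\ge2$, a wrong codeword scores like the correct one does at zero signal power. This reduces the exact error formula to the definition of the $t$-distribution. For three or more codewords, the median bound fails below a power threshold and holds above it. It can be used whenever the rate satisfies (13) or its value does not exceed $0.158$.

## Appendix

Throughout, $N\ge2$ and $M\ge3$.

### Reflection of the Best Wrong Score

Inequality (11) is van Zwet's condition for right skewness [14]. We prove it for a Gaussian maximum and transfer it by a convex transformation, in the manner of [15]. Let $\varphi$ and $\Phi$ be the standard normal density and CDF. We use Sampford's result [16] that $\varphi/(1-\Phi)$, and hence its mirror image $\varphi/\Phi$, is convex on $\mathbb R$.

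Let $Y$ be the maximum of $M-1$ independent standard normal variables, with density $\gamma$ and median $m_0>0$. The function

$$
(\ln\gamma)'(y)=(M-2)\frac{\varphi(y)}{\Phi(y)}-y
$$

is convex. Therefore $\ln\gamma(m_0+y)-\ln\gamma(m_0-y)$ is convex for $y\ge0$. It vanishes at $y=0$, so once it is positive it stays positive. Consequently, $\Pr(Y>m_0+y)-\Pr(Y<m_0-y)$ is first nondecreasing and then nonincreasing. This difference vanishes at $0$ and at $\infty$, which gives

$$
\Pr(Y>m_0+y)\ge\Pr(Y<m_0-y),\qquad y\ge0. \tag{16}
$$

The map $T=G^{-1}\circ\Phi$ is a smooth, odd, increasing bijection of $\mathbb R$. The variable $T(Y)$ has CDF $H$, and $T(m_0)=m$. We claim that $T$ is convex on $[0,\infty)$. Differentiating $f_0(T)T'=\varphi$ shows that $\lambda=T''/T'$ satisfies

$$
\lambda=nT'\tanh T-y,\qquad
\lambda'=nT'\lambda\tanh T+V-1,\qquad V=\frac{n\,T'^2}{\cosh^2T}.
$$

In particular, $\lambda(0)=0$. Suppose that $\lambda<0$ on a maximal open interval in $(0,\infty)$. At its left endpoint, $\lambda=0$ and $\lambda'\le0$, so $V\le1$. Inside the interval, $T'$ decreases and $\cosh T$ increases, so $V<1$ and $\lambda'<0$. Thus $\lambda$ never returns to zero and is eventually below a negative constant. Then $T'$ decays exponentially and $T$ is bounded, a contradiction.

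Hence $T'(y)$ is a nondecreasing function of $|y|$. For $y\ge0$, this gives $T'(m_0+y)\ge T'(m_0-y)$, and integration yields

$$
T(m_0+y)-m\ge m-T(m_0-y).
$$

Given $h>0$, choose $y>0$ with $T(m_0-y)=m-h$. Then $T(m_0+y)\ge m+h$, and (16) implies (11). ∎

### Reflection of the Correct Score

Let $a=t_{\rm m}$ and $\kappa=n/a^2=\tau^{-2}-1$. With $\rho=\tanh x$ and $\xi=a\mu(a\rho)/n>0$, equation (9) gives

$$
(\ln f_a)'(x)=n\left[(1-\rho^2)\,\xi-\rho\right].
$$

Integration by parts in (5), followed by Jensen's inequality, shows that $\mu(y)=y+n\,\mathsf E(1/v)\ge y+n/\mu(y)$. At $y=a\rho$, this reads

$$
\kappa\xi-1/\xi\ge\rho. \tag{17}
$$

Denote values at $x=m\pm h$ by subscripts $\pm$, and set

$$
w_\pm=1-\rho_\pm^2,\quad W=w_++w_-,\quad X=w_+\xi_++w_-\xi_-,\quad
S=\rho_++\rho_-,\quad \Pi=\rho_+\rho_-.
$$

The derivative of $\ln[f_a(m+h)/f_a(m-h)]$ with respect to $h$ is $n(X-S)$. It thus suffices to show $X>S$ for $h>0$.

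Add the two instances of (17) with weights $w_\pm$. By the Cauchy–Schwarz inequality, $w_+/\xi_++w_-/\xi_-\ge W^2/X$, so

$$
\kappa X-\frac{W^2}{X}\ge w_+\rho_++w_-\rho_-=S\,(1-S^2+3\Pi). \tag{18}
$$

The addition theorem gives $S/(1+\Pi)=\tanh2m$. Hence $S>0$ and $2(1+\Pi)/S=\tau+1/\tau$. Together with $W=2(1+\Pi)-S^2$, this yields

$$
\kappa S-\frac{W^2}{S}=S\,(1-S^2+4\Pi-\tau^2). \tag{19}
$$

Finally,

$$
\Pi=\frac{\tau^2-\tanh^2h}{1-\tau^2\tanh^2h}<\tau^2,
$$

so the right-hand side of (18) exceeds that of (19). Since $y\mapsto\kappa y-W^2/y$ is increasing on $(0,\infty)$, we obtain $X>S$. This proves (12). ∎

### Failure of the Median Bound Below Capacity

Fix $N$, let $P\to\infty$, and take $M=\lceil P^{(2N-1)/4}\rceil$. The rate is eventually below $\frac12\log_2(1+P)$.

As a function of $\rho$, the ratio $L=f_a/f_0$ is proportional to $\psi(a\rho)$ and hence increasing. Let $\rho_2$ be the correlation that a wrong codeword exceeds with probability $2/M$. Bounding $L$ from above in (7), and restricting (4) to $\rho>\rho_2$, gives

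$$
1-P_{\rm med}\le L(1)\,\frac{\ln2}{M-1},\qquad
1-P_{\rm e}\ge L(\rho_2)\int_{1-2/M}^1u^{M-1}\,{\rm d}u\ge L(\rho_2)\,\frac{1-{\rm e}^{-2}}{M}.
$$

By (5), $1-\rho_2=O(M^{-2/n})=o(1/P)$. Moreover, $\mu(y)-y=n\,\mathsf E(1/v)$ is nonincreasing in $y$, since its derivative is $n\operatorname{Cov}(v,1/v)\le0$. Thus $\mu(a)=O(a)$ and

$$
0\le\ln\frac{L(1)}{L(\rho_2)}\le a\,\mu(a)\,(1-\rho_2)\to0.
$$

As $1-{\rm e}^{-2}>\ln2$, we get $P_{\rm e}<P_{\rm med}$ for all sufficiently large $P$. ∎
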